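# Honest Confidence Sets in Nonparametric IV Regression on a Convex Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the optimal diameter of honest uniform confidence sets in nonparametric IV regression from the geometry of the joint support, without source or link conditions. We consider one regressor, one instrument, bounded errors, a known Hölder class of order $t>1/2$, and bands on sufficiently large interior intervals. The joint density is smooth and positive on a convex set with a smooth, positively curved boundary. The answer is governed by the billiard that alternates between horizontal and vertical chords of this set. For an open and dense set of supports, its closed paths and the density define an explicit index $\kappa$, which can be any real number. For generic densities and $t>\kappa$, the optimal diameter is $n^{-(t-\max(\kappa,0))/(2t+3)+o(1)}$. For $t\le\kappa$ no polynomial rate is possible. If $t$ is below the index of every closed path, identification fails in infinitely many directions. When the rotation number of the billiard is instead of Roth type, the optimal diameter has exact order $(\log n/n)^{t/(2t+3)}$ under nonresonance and injectivity. Both conditions hold for a bivariate normal law truncated to a level ellipse, for almost every correlation and radius. A single band, with finite-sample coverage under every design, attains all of these polynomial rates.

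**JEL classification:** C14, C36.

## 1 Introduction

This paper asks how narrow an honest confidence band can be in the nonparametric instrumental variable (NPIV) model
$$Y=\varphi(Z)+U,\qquad \mathbb E[U\mid W]=0,$$
with scalar $Z,W\in[0,1]$. The answer depends on the integral operator $T$ whose kernel is the density of $(Z,W)$. Babii (2020) stresses that honest inference in this model involves a class of operators as well as a class of functions, and he restricts the pair by a source condition. Other treatments assume a link condition. In both cases the degree of ill-posedness is an input to the theory. We compute the attainable precision from the distribution of $(Z,W)$ itself.

It is customary to assume that the joint density is positive on the whole square. If it is also infinitely smooth, honest bands over a Hölder class cannot shrink at any polynomial rate. Positivity on the square means that every value of the regressor can occur with every value of the instrument. This is doubtful for variables such as expenditure and income. We keep the density smooth and positive on its support, and replace the square by a convex set $\Omega$ with a smooth, positively curved boundary.

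The problem then has a different structure. Start on the boundary of $\Omega$, cross $\Omega$ horizontally, then vertically, and repeat. Information about $\varphi$ travels along these billiard paths. For an open and dense set of supports, called hyperbolic, every path converges to one of finitely many closed polygons. Each polygon has an index $\kappa_p$, computed from the boundary slopes and the density at its vertices. A max-min of these indices gives a number $\kappa$. For bounded errors, Hölder smoothness $t>1/2$, and bands on sufficiently large interior intervals, we obtain the following optimal diameters.

| Billiard | Further conditions | Optimal diameter |
|---|---|---|
| Hyperbolic | $\kappa<0$, all $\kappa_p\ne0$, generic density | $\asymp(\log n/n)^{t/(2t+3)}$ |
| Hyperbolic | $0\le\kappa<t$, generic density | $n^{-(t-\kappa)/(2t+3)+o(1)}$ |
| Hyperbolic | $t\le\kappa$ | no polynomial rate |
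| Hyperbolic | $t<\min_p\kappa_p$ | bounded away from zero |
| Roth-type rotation number | nonresonance, $T$ injective | $\asymp(\log n/n)^{t/(2t+3)}$ |

The lower bounds apply even if the design is known. The upper bounds are attained by one band, which uses neither the shape of $\Omega$ nor the density.

**Contribution and related literature.** The model goes back to Newey and Powell (2003), Hall and Horowitz (2005), and Darolles et al. (2011). Optimal rates under link conditions are obtained by Chen and Reiss (2011), Chen and Christensen (2018), and Meunier et al. (2024). Uniform bands are constructed by Horowitz and Lee (2012), Chen and Christensen (2018), Babii (2020), and Chen, Christensen and Kankanala (2021). Polynomial link conditions lead to exponents $t/(2t+2\varsigma+1)$, where $\varsigma$ is the assumed degree of ill-posedness. For $\kappa>0$, our exponent is not of this form for any fixed $\varsigma$. To our knowledge, this exponent and the associated smoothness threshold for identification are new.

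Completeness is generic in some classes of distributions (Andrews, 2017) and is untestable in general (Canay, Santos and Shaikh, 2013). Among the designs studied here, it fails on an open set, even for functions of any prescribed finite smoothness.

The billiard is classical. It is called the chess billiard (Nogueira and Troubetzkoy, 2020) and appears in the work of John (1941) on the Dirichlet problem for the wave equation, which corresponds to a uniform density here. The closest analytical work is on internal waves. Dyatlov, Wang and Zworski (2021) treat the hyperbolic case by reduction to the boundary and estimates of Lasota–Yorke type. Colin de Verdière and Li (2023) treat the Diophantine case by smooth conjugacy. We use both ideas, together with standard arguments for weighted shifts (Mañé, 1977; Antonevich, 1996). In our problem the density changes the weights along closed paths and adds a nonlocal term, and the aim is a matching pair of statistical bounds.

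Small divisors also arise in boxcar deconvolution (Johnstone and Raimondo, 2004), as discussed in Section 4. Our band inverts moment inequalities, following Anderson and Rubin (1949), Davies, Kovac and Meise (2009), and Santos (2012). Its coverage is elementary. Our contribution is to determine its diameter and to prove that this diameter is optimal.

Section 2 defines the band. Section 3 treats hyperbolic supports, and Section 4 treats irrational rotation numbers and truncated normal designs. Section 5 concludes. Proofs are in the Appendix.

**Notation.** For $s>0$, $C^s$ is the Hölder space, with norm $\|\cdot\|_s$. For integer $s$, the top derivative need only be essentially bounded. The space $C^0$ consists of continuous functions with norm $\|\cdot\|_\infty$, and $H^s$ is the $L^2$ Sobolev space. Smooth means $C^\infty$. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\kappa_+=\max(\kappa,0)$. Constants $c,C$ may depend on the design and on other fixed parameters, but not on $n$ or $\varphi$.

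## 2 Honest uniform confidence sets

Fix $t>1/2$, $M,F>0$, $\gamma\in(0,1/2)$, and a nondegenerate compact interval $I\subset(0,1)$.

**Assumption 2.1.** The data $(Y_i,Z_i,W_i)_{i=1}^n$ are i.i.d., $(Z,W)\in[0,1]^2$, and $Y=\varphi(Z)+U$ with $\mathbb E[U\mid W]=0$, $|U|\le F$, and $\|\varphi\|_t\le M$.

Let $\mathcal P$ be the class of all such pairs $(\varphi,P)$. We call the law of $(Z,W)$ the *design*. A band is honest over a class if, under each member of the class, it contains $\varphi$ on all of $I$ with probability at least $1-\gamma$. Its diameter is its largest width on $I$. For a given design, let $\mathcal P_0\subset\mathcal P$ consist of the models with that design, and put
$$\Delta_n=\inf_{C_n\text{ honest over }\mathcal P_0}\ \sup_{\mathcal P_0}\ \mathbb E\,\mathrm{diam}(C_n).$$

To construct the band, let $\varepsilon_n=(\log n/n)^{1/(2t+3)}$. Let $K$ be an even smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil t\rceil+1$. Let $K_n$ be the $2\pi$-periodization of $\varepsilon_n^{-1}K(\cdot/\varepsilon_n)$. With $X=\arccos(1-2W)$ and $x_j=\pi j/n$, define the instruments
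$$g_j(W)=\frac{K_n(X-x_j)-K_n(X+x_j)}{\sin X},\qquad j=1,\dots,n,$$
with value zero if $\sin X=0$. Let $\mathcal S_n$ be the set of $\phi$ such that $\|\phi\|_t\le M$ and
$$\Big|\sum_{i=1}^n(Y_i-\phi(Z_i))g_j(W_i)\Big|\le F\Big(2\log(2n/\gamma)\sum_{i=1}^ng_j(W_i)^2\Big)^{1/2}\quad\text{for all }j.$$
The band is $\hat C_n(z)=[\inf_{\mathcal S_n}\phi(z),\ \sup_{\mathcal S_n}\phi(z)]$, or $\{0\}$ if $\mathcal S_n$ is empty.

**Proposition 2.1.** *For every $n\ge2$, the band $\hat C_n$ is honest over $\mathcal P$.*

Write $\hat\Delta_n=\sup_{\mathcal P_0}\mathbb E\,\mathrm{diam}(\hat C_n)$, so that $\Delta_n\le\hat\Delta_n$. Coverage is uniform over all designs. The statements about diameters below concern each fixed design.

## 3 Nonparametric IV on a convex support

### 3.1 The model

**Assumption 3.1.** The density of $(Z,W)$ is $f\mathbf 1_\Omega$, where $f$ is smooth and positive on $[0,1]^2$. The set $\Omega$ is compact and convex, and projects onto $[0,1]$ on both axes. Its boundary $\Gamma$ is smooth with positive curvature.

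The structural function solves $T\varphi=\mathbb E[Y\mid W=\cdot\,]f_W$, where $f_W$ is the density of $W$ and
$$(Th)(w)=\int_{\{z:(z,w)\in\Omega\}}h(z)f(z,w)\,dz .$$

**Proposition 3.1.** *Under Assumptions 2.1 and 3.1, $\Delta_n\ge c(\log n/n)^{t/(2t+3)}$ for all large $n$.*

### 3.2 Ill-posedness and the billiard

Let $\sigma:\Gamma\to\Gamma$ exchange the ends of each horizontal chord, and let $\tau$ exchange the ends of each vertical chord. These are smooth orientation-reversing involutions. The billiard map $B=\tau\circ\sigma$ is an orientation-preserving diffeomorphism without fixed points. It satisfies $\sigma B\sigma=\tau B\tau=B^{-1}$.

Let $\Pi$ be the set of periodic points of $B$. They all have the same minimal period $N$. We call $\Omega$ *hyperbolic* if $\Pi\neq\emptyset$ and $\lambda_p:=(B^N)'(p)\ne1$ for every $p\in\Pi$. Then $\Pi$ is finite. The components of $\Gamma\setminus\Pi$ will be called *gaps*. Each gap has one attracting endpoint ($\lambda_p<1$) and one repelling endpoint ($\lambda_p>1$).

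Since $\lambda_{\sigma p}=\lambda_{\tau p}=1/\lambda_p$, no fixed point of $\sigma$ or $\tau$ is periodic. The closed path through $p$ has $2N$ distinct vertices $p_i=B^ip$ and $\sigma p_i$, $0\le i<N$. The chain rule expresses $\lambda_p$ through the slopes $dw/dz$ of $\Gamma$. We define $m_p$ by a similar product:
$$\lambda_p=\prod_{i<N}\frac{|\mathrm{slope}(p_i)|}{|\mathrm{slope}(\sigma p_i)|},\qquad m_p=\prod_{i<N}\frac{f(\sigma p_i)}{f(p_i)}.\tag{1}$$
The index of the path and the index of the design are
$$\kappa_p=-1-\frac{\log m_p}{\log\lambda_p},\qquad \kappa=\max_{\text{gaps }(p,p')}\min(\kappa_p,\kappa_{p'}).\tag{2}$$
Because $m_{\sigma p}=1/m_p$, we have $\kappa_{\sigma p}=\kappa_{\tau p}=\kappa_p$. If $f(z,w)=f_1(z)f_2(w)$, then every $\kappa_p$ equals $-1$.

Informally, a narrow perturbation of $\varphi$ is detected when one end of a horizontal chord crosses it. It can be hidden by a second perturbation at the other end. That one must be hidden by a third, and so on along a billiard path. Near a closed path, each circuit multiplies the width by $\lambda_p$ and the height by $\lambda_p^{\kappa_p}$. The accumulated perturbation therefore has smoothness $\kappa_p$.

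Parametrize $\Gamma$ smoothly as $(z(x),w(x))$. For $\rho\ge0$, let
$$\mathcal N_\rho=\{h\in L^1(0,1):\ Th=0,\ (h\circ z)z'\in C^\rho(\Gamma)\}.$$
Away from $0$ and $1$, the last condition just says that $h$ is $C^\rho$. We call a hyperbolic design *regular* if $\mathcal N_\rho=\{0\}$ for every $\rho>\kappa_+$. This is completeness above the critical smoothness.

**Proposition 3.2.** *Consider designs satisfying Assumption 3.1, with the $C^\infty$ topologies on $\Gamma$ and $f$. Ignore the normalization of $f$.*

*(i) Hyperbolic supports form an open and dense set.*

*(ii) For each hyperbolic support and each real number, there is an $f$ for which all $\kappa_p$ equal that number.*

*(iii) Fix a hyperbolic support and the values of $f$ on $\Gamma$. Then $\mathcal N_\rho$ is finite-dimensional for every $\rho>\kappa_+$, and the design is regular for a dense $G_\delta$ set of $f$. If $\kappa<0$ and no $\kappa_p$ is zero, then $\mathcal N_0=\{0\}$ for an open and dense set of $f$.*

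### 3.3 Honest confidence sets

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold and that $\Omega$ is hyperbolic. If $\kappa>0$, suppose also that the interior of $I$ meets the $z$-projection of a gap attaining the maximum in (2).*

*(i) If $t>\kappa$ and the design is regular, then both $\Delta_n$ and $\hat\Delta_n$ equal*
$$n^{-\frac{t-\kappa_+}{2t+3}+o(1)}.$$

*(ii) If $\kappa<0$, no $\kappa_p$ is zero, and $\mathcal N_0=\{0\}$, then $\Delta_n\asymp\hat\Delta_n\asymp(\log n/n)^{t/(2t+3)}$.*

*(iii) If $t\le\kappa$, then $n^\eta\Delta_n\to\infty$ for every $\eta>0$.*

*(iv) If $t<\min_p\kappa_p$, then $T$ has an infinite-dimensional null space in $C^t[0,1]$, and $\inf_n\Delta_n>0$.*

The condition on $I$ holds once $I$ is large enough. It holds for every $I$ if all closed paths have the same index. In that case, for regular designs, $\kappa$ is a sharp threshold: $\varphi$ is identified in $C^t$ for $t>\kappa$, and identification fails for $t<\kappa$.

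Part (ii) covers the uniform law on every hyperbolic support; see the remark after Lemma A.3. The condition in (iv) is open in $(\Omega,f)$, and by Proposition 3.2(ii) it can hold for any $t$.

## 4 Irrational rotation numbers and truncated normal designs

### 4.1 Irrational rotation numbers

Write the counterclockwise rotation number of $B$ as $a/\pi$, with $a\in(0,\pi)$. It is of *Roth type* if, for every $\eta>0$, $|\sin ka|\ge c_\eta k^{-1-\eta}$ for all $k\ge1$. Almost every number has this property. Put
$$b=\frac1{2\pi}\iint_\Omega\frac{\partial^2\log f}{\partial z\,\partial w}\,dz\,dw,\qquad \mu_k=\sin ka+\frac bk\cos ka .$$
We call the design *nonresonant* if, for every $\eta>0$, $|\mu_k|\ge k^{-1-\eta}$ for all large $k$.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 3.1 hold and that the rotation number is of Roth type.*

*(i) If the design is nonresonant, the null space of $T$ in $L^1$ is finite-dimensional and consists of smooth functions. If in addition this null space is trivial, then*
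$$\Delta_n\asymp\hat\Delta_n\asymp(\log n/n)^{t/(2t+3)} .$$

*(ii) For $\zeta=0$ and for almost every $\zeta\in\mathbb R$, the design with density proportional to $f^\zeta\mathbf 1_\Omega$ is nonresonant and its operator is injective on $L^1$.*

In periodic boxcar deconvolution, similar small divisors raise the effective degree of ill-posedness over Sobolev ellipsoids from $1$ to $3/2$ (Johnstone and Raimondo, 2004). No such loss occurs here. Every long billiard path comes close to a vertical tangent of $\Gamma$, where the projection onto the $z$-axis compresses perturbations. The Hölder condition then prevents them from accumulating.

### 4.2 Truncated normal designs

The simulations in Babii (2020) use a normal law restricted to a compact set, as a severely ill-posed benchmark. The shape of such a set matters.

**Corollary 4.1.** *Let the design be a standard bivariate normal law with correlation $\varrho\in(-1,1)$, truncated to a set and rescaled so that both variables have range $[0,1]$. Suppose that Assumption 2.1 holds.*

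*(i) If the set is a rectangle with sides parallel to the axes, then $n^\eta\Delta_n\to\infty$ for every $\eta>0$.*

*(ii) If the set is the ellipse $z^2-2\varrho zw+w^2\le r^2(1-\varrho^2)$, then for almost every $\varrho$ and, given $\varrho$, almost every $r>0$, the operator is injective and $\Delta_n\asymp\hat\Delta_n\asymp(\log n/n)^{t/(2t+3)}$.*

## 5 Conclusions

For the convex designs studied here, identification and the optimal width of honest bands are tied to a dynamical system on the boundary of the support. Smooth positive densities can produce the rate of a first-order inverse problem, a continuum of slower polynomial rates, or a stable failure of identification. Honest and rate-optimal inference does not require knowing which case holds.

We have not determined the $n^{o(1)}$ factor in Theorem 3.1(i). The upper bounds do not cover nonhyperbolic closed paths, irrational rotation numbers that are not of Roth type, supports with corners, or densities that vanish at the boundary. The constants $t$, $M$, and $F$ are taken as known.

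# Appendix

## A.1 Reduction to the boundary

Each coordinate has exactly two critical points on $\Gamma$, both nondegenerate. We can therefore parametrize $\Gamma$ smoothly and counterclockwise by $x\in\mathbb T$, with $w(x)=(1-\cos x)/2$. Then $\sigma x=-x$. The derivative $z'$ vanishes only at the fixed points of $\tau$, where $z\in\{0,1\}$. Write $f(x)=f(z(x),w(x))$.

Throughout, $h$ and $u$ are related by $u=(h\circ z)z'$. Define
$$Rh(x)=\int_{z(-x)}^{z(x)}h(\xi)f(\xi,w(x))\,d\xi=\int_{-x}^xu(y)f(z(y),w(x))\,dy.\tag{A.1}$$
This function is odd and periodic. It equals $Th(w(x))$ on $[0,\pi]$, and $\|Rh\|_{t+1}\le C\|h\|_t$. On $[0,\pi]$ we have $f_W(w(x))\asymp\sin x$ and $dw=\frac12\sin x\,dx$. Hence
$$\mathbb E\big[\mathbb E[h(Z)\mid W]^2\big]\asymp\|Rh\|_{L^2}^2.\tag{A.2}$$

Suppose that $\Phi$ is Lipschitz and supported in an interval of length $2\varepsilon$ inside a fixed compact subset of $(0,1)$. Integrate $R(\Phi')$ by parts. The boundary terms are supported on a set of measure $O(\varepsilon)$, and the remaining integral is $O(\varepsilon\|\Phi\|_\infty)$. Thus
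$$\|R(\Phi')\|_{L^2}\le C\varepsilon^{1/2}\|\Phi\|_\infty.\tag{A.3}$$

Introduce two involutions and their product:
$$Su=\tau'\cdot(u\circ\tau),\qquad S'u(x)=-\frac{f(-x)}{f(x)}u(-x),\qquad L=S'S.$$
Thus $Lu(x)=\frac{f(-x)}{f(x)}B'(x)u(Bx)$. Call $u$ *invariant* if $Su=u$. A continuous $u$ is invariant exactly when it has the form $(h\circ z)z'$. The function $h$ is then integrable and continuous on $(0,1)$. For such $u$, differentiating (A.1) gives
$$\frac{(Rh)'}{f}=Au:=u-Lu+Qu,\qquad Qu(x)=\frac{w'(x)}{f(x)}\int_{-x}^xu(y)\,\partial_wf(z(y),w(x))\,dy.\tag{A.4}$$
For $\rho\ge0$, the operator $Q$ maps invariant $C^\rho$ functions boundedly into $C^{\rho+1}$. Since $Rh$ is odd, $Au=0$ is equivalent to $Th=0$.

We also use an observation of Whitney (1943). Near a fixed point of $\tau$ there is a smooth coordinate $y$ in which $z=y^2$ or $z=1-y^2$. Dividing an odd function by $y$ costs one derivative. Each $z$-derivative of an even function therefore costs two $y$-derivatives. In particular, a smooth function on $\Gamma$ that is unchanged by $\tau$ is a smooth function of $z$. The same holds for $\sigma$ and $w$.

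## A.2 Concentration and testing bounds

*Proof of Proposition 2.1.* Given $(W_i)_{i\le n}$, the $U_i$ are independent, centered, and bounded by $F$. By Hoeffding's inequality, $\varphi$ violates each of the $n$ constraints with probability at most $\gamma/n$. ∎

**Lemma A.1.** *Under Assumptions 2.1 and 3.1, with probability at least $1-C/n$, every difference $h$ of two elements of $\mathcal S_n$ satisfies*
$$\|h\|_t\le2M,\qquad\|Rh\|_\infty\le C\varepsilon_n^{t+1}.\tag{A.5}$$

*Proof.* Write $\varepsilon=\varepsilon_n$, and let $\mathbb E_n$ denote the sample mean. The numerator of $g_j$ vanishes at $X=0$ and $X=\pi$ and has Lipschitz constant $O(\varepsilon^{-2})$. Hence $|g_j|\le C\varepsilon^{-2}$. The density of $X$ is of order $\sin^2x$, so $\mathbb Eg_j^2\le C/\varepsilon$. Since $n\varepsilon^3\ge\log n$, Bernstein's inequality gives $\max_j\mathbb E_ng_j^2\le C/\varepsilon$ with probability $1-O(1/n)$. The constraints then imply
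$$|\mathbb E_n[h(Z)g_j(W)]|\le C\big(\log n/(n\varepsilon)\big)^{1/2}=C\varepsilon^{t+1}.$$

For $1/2<s<\min(t,1)$, the space $C^t$ embeds in $H^s[0,1]$. Point evaluations on $H^s[0,1]$ have uniformly bounded representers $e_z$. We apply Bernstein's inequality in Hilbert space (Pinelis, 1994) to $e_Zg_j(W)$. It states that an average of i.i.d. centered vectors, with norm at most $b_0$ and second moment at most $v$, has norm at most $C(\sqrt{vy/n}+b_0y/n)$ with probability at least $1-2e^{-y}$. Taking $y=2\log n$, we obtain with probability $1-O(1/n)$
$$\max_j\sup_{\|h\|_t\le2M}|(\mathbb E_n-\mathbb E)[h(Z)g_j(W)]|\le C\varepsilon^{t+1}.$$

A change of variables gives $\mathbb E[h(Z)g_j(W)]=\frac12(K_n*Rh)(x_j)$. Also $\|K_n*Rh-Rh\|_\infty\le C\varepsilon^{t+1}$. Since $Rh$ is odd and Lipschitz and the grid has mesh $\pi/n$, (A.5) follows. ∎

The diameter of $\hat C_n$ never exceeds $2M$. To bound $\hat\Delta_n$ up to $O(1/n)$, it therefore suffices to bound $\sup_I|h|$ under (A.5).

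The next lemma combines the usual two-point bound (Low, 1997) with a reduced-form argument as in Chen and Reiss (2011).

**Lemma A.2.** *For any design and any nonzero $h\in C^t[0,1]$,*
$$\Delta_n\ge\frac{c\,\sup_I|h|}{\|h\|_t+\big(n\,\mathbb E[\mathbb E[h(Z)\mid W]^2]\big)^{1/2}}.$$

*Proof.* Suppose that $\|h\|_t\le\min(M,F/2)$, and put $m(W)=\mathbb E[h(Z)\mid W]$. Under $P_h$, let $Y=\pm F/2$ with conditional probabilities $\frac12\pm m(W)/F$ given $(Z,W)$. Then $(h,P_h)\in\mathcal P_0$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_h^n,P_0^n)\le4n\,\mathbb E[m(W)^2]/F^2.\tag{A.6}$$
Rescale $h$ so that the denominator in the lemma is a small constant. By Pinsker's inequality, the total variation distance is then at most $(1-2\gamma)/2$. Under $P_0$, an honest band must contain both $0$ and $h$ with probability at least $(1-2\gamma)/2$. ∎

*Proof of Proposition 3.1.* Fix a nonzero $\psi\in C_c^\infty(-1,1)$. Take on the order of $1/\varepsilon_n$ functions $h_j=c_0\varepsilon_n^t\psi'((\cdot-z_j)/\varepsilon_n)$ with disjoint supports in $I$. By (A.2), (A.3), and (A.6), each divergence from $P_0^n$ is at most $Cc_0^2\log n$. For small $c_0$, Fano's inequality bounds the average probability of recovering $j$ by $(1-\gamma)/2$. A band that covers $h_j$ and has diameter below $\|h_j\|_\infty$ recovers $j$. So an honest band has diameter at least $c\varepsilon_n^t$ with average probability at least $(1-\gamma)/2$. ∎

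## A.3 Hyperbolic supports: upper bounds

Call $\rho$ *good* if $\rho>\kappa$, $\rho$ differs from every $\kappa_p$, and $\rho$ is either zero or a positive noninteger. Write $\rho=k+\alpha$, with $k$ an integer and $0\le\alpha<1$. For $j\in\mathbb Z$, define $\ell_j$ and $\Lambda_j$ by
$$L^ju=\ell_j\cdot(u\circ B^j),\qquad\Lambda_j=\ell_j\cdot\big((B^j)'\big)^\rho.$$
Then $\Lambda_{i+j}(x)=\Lambda_i(x)\Lambda_j(B^ix)$. For $p\in\Pi$, (2) gives
$$\ell_N(p)=\lambda_p^{-\kappa_p},\qquad\Lambda_N(p)=\lambda_p^{\rho-\kappa_p}.\tag{A.7}$$

Let $x$ lie in a gap with an endpoint $p$ such that $\kappa_p<\rho$. In one of the two time directions, $B^{jN}x\to p$ and $\lambda_p^j\to0$. By (A.7) and continuity,
$$\Lambda_{jN}(x)\to0\quad\text{in that direction}.\tag{A.8}$$

Put $[u]=\sup_{x\ne y}|u^{(k)}(x)-u^{(k)}(y)|/|x-y|^\alpha$. The $k$th derivative of $L^ju$ is $\ell_j((B^j)')^k\,u^{(k)}\circ B^j$ plus terms involving lower derivatives of $u$. Hence, for fixed $j$,
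$$\frac{|(L^ju)^{(k)}(x)-(L^ju)^{(k)}(y)|}{|x-y|^\alpha}\le(\Lambda_j(x)+o(1))[u]+o(1)\|u\|_k,\tag{A.9}$$
where $o(1)\to0$ as $|x-y|\to0$, uniformly in $x$ and $u$.

**Lemma A.3.** *If $\rho$ is good, then $A$, as a map from invariant $C^\rho$ functions to $C^\rho$, has finite-dimensional kernel and closed range. If also $\mathcal N_\rho=\{0\}$, then $\|u\|_\rho\le C\|Au\|_\rho$.*

*Proof.* For every $x$, some $j\in\mathbb Z$ has $\Lambda_j(x)<1/4$. For periodic $x$, this follows from (A.7) and $\rho\ne\kappa_x$. For other $x$, it follows from (A.8) and $\rho>\kappa$. By compactness, finitely many values of $j$ suffice. For each of them, $u-L^ju$ is a bounded operator applied to $u-Lu$.

If $\rho=0$, we obtain $\|u\|_\infty\le\frac14\|u\|_\infty+C\|u-Lu\|_\infty$. If $\rho>0$, we apply (A.9) to nearby pairs and the trivial bound to other pairs, which gives
$$[u]\le\tfrac12[u]+C\|u-Lu\|_\rho+C\|u\|_k .$$
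The operator $Q$ is compact, and so is the embedding $C^\rho\subset C^k$ when $\rho>0$. In both cases, therefore, $\|u\|_\rho$ is bounded by $C\|Au\|_\rho$ plus the norm of a compact operator applied to $u$. Such an estimate implies finite-dimensional kernel and closed range. An injective operator with closed range is bounded below. ∎

For constant $f$, we have $Q=0$ and $\kappa_p=-1$. The inequality for $\rho=0$ then gives $\mathcal N_0=\{0\}$.

*Proof of the upper bounds in Theorem 3.1.* Let $\rho<t$ be good, with $\mathcal N_\rho=\{0\}$. Interpolating between (A.5) and $\|Rh\|_{t+1}\le C$ gives $\|Rh\|_{\rho+1}\le C\varepsilon_n^{t-\rho}$. By (A.4) and Lemma A.3, $\|u\|_\infty\le C\varepsilon_n^{t-\rho}$. Since $|z'|$ is bounded below on $z^{-1}(I)$, we get $\hat\Delta_n\le C\varepsilon_n^{t-\rho}$. For (i), let $\rho\downarrow\kappa_+$. For (ii), take $\rho=0$. ∎

## A.4 Hyperbolic supports: lower bounds

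Proposition 3.1 supplies the lower bounds when $\kappa\le0$. Suppose that $\kappa>0$, and fix a noninteger $\rho\in(0,\kappa)$. Let $\mathcal O$ be the union of the gaps whose endpoints both have index above $\rho$. This set is preserved by $\sigma$ and $\tau$.

Let $d$ denote the distance to $\Pi$, and put $k_*=2\lceil\max(t,\rho)\rceil+1$. Let $\mathcal E$ be the Banach space of functions that vanish off $\mathcal O$, are locally $C^{k_*}$ on $\mathcal O$, and satisfy
$$\|u\|_{\mathcal E}=\max_{i\le k_*}\ \sup_{\mathcal O}\ d^{\,i-\rho}|u^{(i)}|<\infty .$$
It embeds in $C^\rho(\mathbb T)$, and $S$ and $S'$ are bounded on it.

Choose a closed arc $I_0\subset\mathcal O$ with $z(I_0)\subset I$. We require it to have a neighborhood $I_1$, with closure in $\mathcal O$, that is disjoint from $B^jI_1$ for $j\ne0$ and from $B^j\tau I_1$ for all $j$. This is possible because each $B^j\tau$ has only two fixed points, and orbits of compact subsets of $\mathcal O$ accumulate only on $\Pi$.

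**Lemma A.4.** *There is a subspace $\mathcal V\subset C^{k_*}(I_0)$ of finite codimension with the following property. Each $v\in\mathcal V$ is the restriction of an invariant $u\in\mathcal E$ such that $Rh=0$ on $\mathcal O$ and $\|u\|_{\mathcal E}\le C\|v\|_{k_*}$.*

*Proof. Step 1: solving $u-Lu=g$.* Let $p$ be a repelling endpoint of a gap in $\mathcal O$, and put $\lambda=\lambda_p>1$. By Sternberg (1957), there is a smooth local coordinate $y$ in which $B^Ny=\lambda y$. The product $e(y)=\prod_{i\ge1}\ell_N(0)/\ell_N(\lambda^{-i}y)$ is smooth and positive. For $g$ supported near $p$, (A.7) gives
$$L^N(eg)(y)=e(y)\,\lambda^{-\kappa_p}g(\lambda y).$$
The map $g\mapsto\lambda^{-\kappa_p}g(\lambda\,\cdot)$ multiplies $\max_i\sup|y|^{i-\rho}|g^{(i)}|$ by $\lambda^{\rho-\kappa_p}<1$.

Suppose that $g\in\mathcal E$ vanishes near the attracting points. After finitely many steps, $L^jg$ is supported in the charts just described. Hence $\|L^jg\|_{\mathcal E}$ decays geometrically as $j\to+\infty$. In the same way, it decays as $j\to-\infty$ if $g$ vanishes near the repelling points. A smooth cutoff splits any $g\in\mathcal E$ into functions $g_1$ and $g_2$ of these two kinds. Then
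$$u_1=\sum_{j\ge0}L^jg_1-\sum_{j<0}L^jg_2\in\mathcal E$$
solves $u_1-Lu_1=g$.

*Step 2: invariance and prescribed values.* Let $\mathcal E^+=\{u\in\mathcal E:Su=u\}$ and $\mathcal E^-=\{g\in\mathcal E:S'g=-g\}$. If $g\in\mathcal E^-$, then
$$(\mathrm{Id}-L)Su_1=-S'(\mathrm{Id}-L)u_1=g,$$
so $(u_1+Su_1)/2$ is an invariant solution.

Next, extend a given $v\in C^{k_*}(I_0)$ to a function $\tilde v$ supported in $I_1$. The series $\sum_{j\in\mathbb Z}L^j(\tilde v+S\tilde v)$ converges in $\mathcal E$ by Step 1. Its sum is invariant because $SL^j=L^{-j}S$. It is annihilated by $\mathrm{Id}-L$ and equals $v$ on $I_0$. It follows that
$$u\mapsto(u-Lu,\ u|_{I_0})$$
maps $\mathcal E^+$ onto $\mathcal E^-\times C^{k_*}(I_0)$.

*Step 3: the nonlocal term.* Let $k$ be the integer part of $\rho$. Define $\mathcal E_0\subset\mathcal E^+$ by the conditions $Rh(p)=0$ and $(Qu)^{(i)}(p)=0$, for all $p\in\Pi$ and $i\le k$. This subspace is closed and has finite codimension. For $u\in\mathcal E_0$,
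$$|(Qu)^{(i)}|\le C\|u\|_{\mathcal E}\,d^{\,k+1-i},\qquad i\le k_*+1.$$
For $i\le k+1$, this is Taylor's formula. For larger $i$, it holds because $(Qu)^{(i)}(x)$ involves only bounded integrals and derivatives of $u$ at $\pm x$ of order below $i$.

Since $k+1>\rho$ and $fQu$ is even, the Arzelà–Ascoli theorem shows that $u\mapsto\mathbf 1_{\mathcal O}Qu$ is compact from $\mathcal E_0$ to $\mathcal E^-$. Having closed range of finite codimension is stable under compact perturbations (Kato, 1976, Theorem IV.5.26). Therefore $u\mapsto(\mathbf 1_{\mathcal O}Au,\ u|_{I_0})$ has this property on $\mathcal E_0$.

Let $\mathcal V$ consist of those $v$ for which $(0,v)$ is in its range. The open mapping theorem gives the norm bound. For the corresponding $u$, the function $Rh$ is constant on each gap of $\mathcal O$ and vanishes at its endpoints. ∎

*Proof of Theorem 3.1(iv).* Take $t<\rho<\min_p\kappa_p$, so that $\mathcal O=\Gamma\setminus\Pi$. For any invariant $u\in\mathcal E$, Whitney's observation and the fact that $z'\ne0$ on $\Pi$ give
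$$|h^{(i)}(z)|\le C\|u\|_{\mathcal E}\,\mathrm{dist}(z,z(\Pi))^{\rho-i},\qquad i\le\lceil\max(t,\rho)\rceil.\tag{A.10}$$
This bound is valid for every noninteger $\rho\in(0,\kappa)$, and it implies $h\in C^\rho[0,1]$. Lemma A.4 now provides infinitely many linearly independent $h\in C^t$ with $Th=0$, none of which vanishes identically on $I$. Apply Lemma A.2. ∎

*Proof of the lower bounds in Theorem 3.1(i) and (iii).* Take $\rho<\min(t,\kappa)$ and a large integer $\nu$. The space $\mathcal V$ contains $\nu$ polynomials of degree at most $\nu+C$ that are orthonormal in $L^2(I_0)$. By the Markov and Nikolskii inequalities, their $C^{k_*}$ norms are at most $C\nu^{2k_*+1}$. Extend each of them by Lemma A.4. Any combination $u$ of the extensions with a unit coefficient vector satisfies
$$\|u\|_{L^2(I_0)}=1,\qquad\|u\|_{\mathcal E}\le C\nu^{C_0},\qquad Rh=0\text{ on }\mathcal O,$$
where $C_0=2k_*+2$.

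Let $G$ be a gap outside $\mathcal O$. Since $u$ vanishes on $G$ and $-G$, the limits in the last integral of (A.1) can be held fixed for $x\in G$. Hence $\|Rh\|_{C^s(G)}\le C_s\|u\|_\infty$ for every $s$. Choose the unit vector so that, on every such gap, $Rh$ is orthogonal to all polynomials of degree below $c\nu$. For small $c$, this imposes fewer than $\nu$ linear conditions. Jackson's theorem then gives
$$\|Rh\|_{L^2}\le C_s\nu^{-s}\quad\text{for every }s.$$

It remains to remove the singularities of $h$. Let $\chi\in C_c^\infty(-1,1)$ equal one on $[-\frac12,\frac12]$, and put
$$\Phi(z)=\sum_{\xi\in z(\Pi)}\chi\Big(\frac{z-\xi}\varepsilon\Big)\int_\xi^zh,\qquad h_\varepsilon=h-\Phi'.$$
The function $h_\varepsilon$ satisfies (A.10) and vanishes within $\varepsilon/2$ of $z(\Pi)$. For small $\varepsilon$, it equals $h$ on $z(I_0)$. Interpolation between $C^\rho$ and $C^{\lceil t\rceil}$, together with (A.3), yields
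$$\sup_I|h_\varepsilon|\ge c,\qquad\|h_\varepsilon\|_t\le C\nu^{C_0}\varepsilon^{\rho-t},\qquad\|Rh_\varepsilon\|_{L^2}\le C\nu^{C_0}\varepsilon^{\rho+3/2}+C_s\nu^{-s}.$$
Take $\varepsilon=n^{-1/(2t+3)}$, $\nu=\lceil n^\eta\rceil$, and $s>1/(2\eta)$. Lemma A.2 and (A.2) give
$$\Delta_n\ge c\,n^{-(t-\rho)/(2t+3)-C_0\eta}.$$
Let $\eta\downarrow0$ and $\rho\uparrow\min(t,\kappa)$. ∎

## A.5 Genericity

*Proof of Proposition 3.2(i).* Openness follows from the implicit function theorem and compactness. For density, we adapt the argument of Dyatlov, Wang and Zworski (2021, Lemma 2.7). Shear the support by $(z,w)\mapsto(z+ew,w)$ and rescale the first coordinate. This leaves $\sigma$ unchanged, and
$$\partial_e\tau_e(x)=\frac{w(x)-w(\tau_ex)}{(z'+ew')(\tau_ex)}>0.$$
At a fixed point of $\tau_e$, the ratio has the positive limit $-2w'/(z''+ew'')$. Thus $\partial_eB_e>0$. In such a family, the rotation number is continuous and is strictly increasing at irrational values (Katok and Hasselblatt, 1995, Section 11.1). After a small shear, we may assume that $B$ has periodic points, of period $N$.

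If $B^N$ is the identity, choose a closed path with $2N$ distinct vertices. Perturb $\Gamma$ near one vertex, keeping the vertex and changing the slope. By (1), $B^N$ is no longer the identity.

Now lift to the line and fix the winding number of the periodic points. The periodic pairs $(x,e)$ form a smooth curve, which is locally a graph $e=e(x)$. The derivative $e'(x)$ vanishes exactly when $(B_e^N)'(x)=1$. Near a boundary point of $\Pi$, the function $e(x)$ is not identically zero. Its values therefore cover a nondegenerate interval containing $0$. By Sard's theorem, almost every shear in this interval is hyperbolic. ∎

*Proof of Proposition 3.2(ii).* Different closed paths have disjoint vertex sets, and each has $2N$ distinct vertices. The numbers $m_p$, one for each path, can therefore be prescribed freely. ∎

*Proof of Proposition 3.2(iii).* Finite dimensionality follows from Lemma A.3. By Baire's theorem, it suffices to fix a good $\rho=k+\alpha$ and show that $\mathcal N_\rho=\{0\}$ for an open and dense set of $f$. Openness follows from Lemma A.3, since $A$ depends continuously on $f$. For density, we show that an arbitrarily small perturbation inside $\Omega$ lowers $\dim\mathcal N_\rho$ whenever this dimension is positive. Take $h_0\in\mathcal N_\rho$ and $z_0\in(0,1)$ with $h_0(z_0)\ne0$.

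*Step 1: locating the perturbation.* Let $\mathcal O'$ be the union of the gaps whose endpoints both have index below $\rho$. It is preserved by $\sigma$ and $\tau$. It contains the fixed points of $\tau$: the endpoints of a gap containing such a point are exchanged by $\tau$, so they have a common index, which is at most $\kappa$.

We claim that $(z_0,w(x_0))$ is interior to $\Omega$ for some $x_0\in\mathcal O'$. Let $x_1$ and $\tau x_1$ be the ends of the vertical chord at $z_0$. Recall that $w$ is monotone on each of the halves $[0,\pi]$ and $[-\pi,0]$. If both ends lie in one half, the arc between them in that half contains a fixed point of $\tau$, and we take that point. Otherwise, $x_1$ and $\sigma\tau x_1=B^{-1}x_1$ lie in one half. The closed arc between them meets every orbit, because $B$ has no fixed point. Its interior therefore meets $\mathcal O'$. This proves the claim.

By symmetry, and after avoiding a countable set, we may assume that $x_0\in(0,\pi)$ and that $B^jx_0\ne\pm x_0$ for all $j\ne0$.

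*Step 2: a function outside the range.* Take $\psi\in C_c^\infty(-1,1)$ with $\psi^{(k+1)}(0)=1$. Let $\psi_l$ be the odd periodic extension of $l^{-1-\rho}\psi(l(x-x_0))$ from $[0,\pi]$, and put $g_l=\psi_l'/f$. These functions are bounded in $C^\rho$. We claim that $g_l$ lies outside the range of $A$ for arbitrarily large $l$.

Otherwise, since the range is closed, $g_l=Au_l$ with $u_l$ bounded in $C^\rho$. For every $j\ge1$,
$$L^{-j}u_l-L^ju_l=\sum_{i=-j}^{j-1}L^i(g_l-Qu_l).$$
Apply the functional $\phi\mapsto l^\alpha\big(\phi^{(k)}(x_0)-\phi^{(k)}(x_0+1/l)\big)$, and let $l\to\infty$. The terms containing $Q$ contribute zero in the limit, since they are bounded in $C^{k+1}$. The terms $L^ig_l$ with $i\ne0$ vanish near $x_0$. So the right side tends to $1/f(x_0)$.

By (A.9), the upper limit of the absolute value of the left side is at most $C(\Lambda_{-j}(x_0)+\Lambda_j(x_0))$, with $C$ independent of $j$. Since $x_0\in\mathcal O'$, (A.8) shows that this tends to zero along multiples of $N$. This is a contradiction.

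*Step 3: the perturbation.* Fix such a large $l$. Define $v_2$ by $v_2(w(x))=\psi_l(x)$ for $x\in[0,\pi]$. Choose a smooth $v_1$ supported near $z_0$ with $\int v_1h_0\ne0$. Then $v_1(z)v_2(w)$ is supported inside $\Omega$. Adding $e\,v_1v_2$ to $f$ replaces $Au$ by $Au+e(\int v_1h)g_l$. For every $e\ne0$, the new null space is $\{h\in\mathcal N_\rho:\int v_1h=0\}$, whose dimension is smaller by one. ∎

## A.6 Irrational rotation numbers

Throughout this section, $a/\pi$ is of Roth type and $\eta>0$ is arbitrarily small.

**Lemma A.5.** *(i) Any $j$ consecutive points of an orbit of the rotation by $2a$ are $Cj^{-1+\eta}$-dense in $\mathbb T$.*

*(ii) For $b=0$ and for almost every $b$, nonresonance holds and no $\mu_k$ vanishes.*

*(iii) Under nonresonance, $\sum_{k\le\nu,\ \mu_k\ne0}\mu_k^{-2}\le C\nu^{2+\eta}$.*

*Proof.* Successive continued fraction denominators $q<q'$ of $a/\pi$ satisfy $q'\le Cq^{1+\eta}$, and $q$ consecutive orbit points are $C/q$-dense. This gives (i).

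The points $ka$, $0\le k\le2\nu$, are $c\nu^{-1-\eta}$-separated modulo $\pi$. Hence, for any fixed $C_1$, only $O(\nu^\eta)$ indices $k\in[\nu,2\nu]$ have $|\sin ka|\le C_1/\nu$. For $b$ in a bounded set, the inequality $|\mu_k|<k^{-1-2\eta}$ forces $k$ to be such an index. It also confines $b$ to an interval of length $O(\nu^{-2\eta})$. Summing over dyadic $\nu$ and applying the Borel–Cantelli lemma gives (ii), after removing the countably many $b$ for which some $\mu_k$ vanishes.

For (iii), take $C_1=2|b|$. The exceptional indices in $[\nu,2\nu]$ contribute $O(\nu^{2+3\eta})$. The other indices have $|\mu_k|\ge|\sin ka|/2$, and by separation they contribute $O(\nu^{2+2\eta})$. Sum over dyadic blocks and rename $\eta$. ∎

**A normal form.** A smooth orientation-preserving circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation (Yoccoz, 1984). Choose a coordinate $\theta$ with $B\theta=\theta+2a$. The identity $\sigma B=B^{-1}\sigma$ makes $\sigma'$ invariant under this rotation, and hence constant. We may therefore take
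$$\sigma\theta=-\theta,\qquad\tau\theta=2a-\theta.$$
The terms even and odd refer to $\sigma$, and the terms $\tau$-even and $\tau$-odd refer to $\tau$.

Every smooth function is the sum of a smooth even function and a smooth $\tau$-even function. Every smooth function with mean zero is the sum of a smooth odd function and a smooth $\tau$-odd function. Indeed, at frequency $k$, each decomposition is a $2\times2$ linear system with determinant $\pm\sin ka$.

Apply the first decomposition to $\log f$ on $\Gamma$. It gives smooth positive functions $f_1(z)$ and $f_2(w)$ such that $\tilde f=f/(f_1f_2)$ equals one on $\Gamma$. Let $\Phi$ be a primitive of $f_1h$, normalized so that $v=\Phi\circ z$ has mean zero. The function $v$ is $\tau$-even. Put $O\phi(\theta)=\phi(\theta)-\phi(-\theta)$. Integration by parts gives
$$\tilde Rv:=\frac{Rh}{f_2\circ w}=Ov-Gv,\qquad Gv(\theta)=\int_{-\theta}^\theta v(y)q(y,\theta)\,dy,\tag{A.11}$$
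where $q(y,\theta)=\partial_z\tilde f(z(y),w(\theta))z'(y)$. The function $q$ is $\tau$-odd in $y$ and even in $\theta$.

Let $J$ be the Fourier multiplier $1/(ik)$, with value zero at $k=0$. Put $\beta(\theta)=q(\theta,\theta)$. Two more integrations by parts give
$$Gv=O(\beta Jv)-E_1v,\qquad E_1v(\theta)=\big[(J^2v)\,\partial_yq\big]_{y=-\theta}^{y=\theta}-\int_{-\theta}^\theta(J^2v)\,\partial_y^2q\,dy.\tag{A.12}$$
The integrand is $\tau$-odd, so $E_1v$ is periodic. We say that an operator has order $-2$ if it is bounded from $H^s$ to $H^{s+2}$ for every $s\ge-2$. The operator $E_1$ has order $-2$, by (A.12) for integer $s$ and by interpolation for other $s$.

By Green's formula, the mean of $\beta$ is $\frac1{2\pi}\oint\partial_z\log\tilde f\,dz=-b$. Write $\beta=-b+\beta_\tau+\beta_\sigma$, where $\beta_\tau$ is $\tau$-odd and $\beta_\sigma$ is odd. Let $J_0$ be $J$ with finitely many low frequencies removed, so that $\beta_\tau J_0$ and $\beta_\sigma J_0$ have norm at most $1/2$ on $L^2$. Define
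$$V=\mathrm{Id}-\beta_\tau J_0,\qquad V'=\mathrm{Id}+\beta_\sigma J_0 .$$
Both operators are invertible on every $H^s$. Indeed, they are compact perturbations of the identity, and any element of their kernels is smooth and hence zero. The operator $V$ acts on $\tau$-even functions modulo constants, and $V'$ commutes with $O$.

Multiplying out (A.11) and (A.12), we obtain, on $\tau$-even functions modulo constants,
$$V'\tilde RV^{-1}=D+E,\qquad D=O(\mathrm{Id}+bJ),\tag{A.13}$$
where $E$ has order $-2$ and takes values in odd functions. The operator $D$ is diagonal:
$$D\cos k(\theta-a)=2\mu_k\sin k\theta,\qquad k\ge1.$$

*Proof of Theorem 4.1(i). Step 1: the null space.* Replace any vanishing $\mu_k$ by $1$, and absorb this finite-rank change into $E$. By nonresonance, $D^{-1}$ loses at most $1+\eta$ derivatives. Thus $ED^{-1}$ gains $1-\eta$ derivatives and is compact on odd $L^2$ functions. The kernel of $\mathrm{Id}+ED^{-1}$ is finite-dimensional and consists of smooth functions.

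If $h\in L^1$ and $Th=0$, then $Vv=-D^{-1}EVv$. Iterating shows that $v$ is smooth, and hence so is $h$. The map $h\mapsto DVv$ therefore identifies the null space of $T$ with the kernel of $\mathrm{Id}+ED^{-1}$.

*Step 2: a bound at all frequencies.* Suppose that this kernel is trivial and that $h$ satisfies (A.5). Write $\varepsilon=\varepsilon_n$. The Fredholm alternative and (A.13) give
$$\|DVv\|_{L^2}\le C\varepsilon^{t+1},\qquad\|v\|_{H^{-1-\eta}}\le C\varepsilon^{t+1}.\tag{A.14}$$
For dyadic $\nu\ge1$, let $\phi_\nu$ denote the smooth Littlewood–Paley block of $\phi$ at frequencies $\nu/2\le|k|\le2\nu$. By (A.14), the Cauchy–Schwarz inequality, and Lemma A.5(iii), we have $\|(Vv)_\nu\|_\infty\le C\nu^{1+\eta}\varepsilon^{t+1}$. The difference $v-Vv=\beta_\tau J_0v$ is $O(\varepsilon^{t+1})$ in $H^{-\eta}$, so its blocks are $O(\nu^{1/2+\eta}\varepsilon^{t+1})$ in the supremum norm. Hence
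$$\|v_\nu\|_\infty\le C\nu^{1+\eta}\varepsilon^{t+1}.\tag{A.15}$$

*Step 3: propagation along orbits.* By (A.15), $Jv$ is $O(\varepsilon^{t+1})$ in the Besov space $B^{-\eta}_{\infty,\infty}$. Multiplication by a smooth function is bounded on this space. By (A.14), $E_1v$ is $O(\varepsilon^{t+1})$ in $H^{1-\eta}\subset L^\infty$. Moreover, $\|Gv\|_{t+2}\le C$ by (A.11). Using (A.12), we conclude that
$$\|(Gv)_\nu\|_\infty\le C\min(\nu^\eta\varepsilon^{t+1},\ \nu^{-t-2}).$$

Suppose that $y=\nu\varepsilon\le1$. Either $\nu^{-t-2}\le\varepsilon^{t+1}$ or $\nu\le y^{-(t+1)}$. Since $v(-\theta)=v(\theta+2a)$, (A.11) gives in both cases
$$\|v_\nu-v_\nu(\cdot+2a)\|_\infty\le C\varepsilon^{t+1}y^{-\eta(t+1)}.\tag{A.16}$$

*Step 4: the vertical tangent.* We have $z'(a)=0$. If $|\theta_0-a|\le\delta$, then
$$|z(\theta)-z(\theta_0)|\le C|\theta-\theta_0|\,(\delta+|\theta-\theta_0|).$$
Expand $\Phi\in C^{t+1}[0,1]$ at $z(\theta_0)$. The Taylor polynomial, composed with $z$, is bounded in every $C^s$. Its blocks therefore decay faster than any power of $\nu$. The remainder is $O(|z(\theta)-z(\theta_0)|^{t+1})$. The convolution kernel of a block is bounded by $C_s\nu(1+\nu|\theta|)^{-s}$ for every $s$. It follows that
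$$|v_\nu(\theta_0)|\le C\big(\delta/\nu+\nu^{-2}\big)^{t+1}.$$

By Lemma A.5(i), every orbit comes within $Cj^{-1+\eta}$ of $a$ in at most $j$ steps. Combining this with (A.16),
$$\nu\|v_\nu\|_\infty\le C\varepsilon^t\Big(j\,y^{1-\eta(t+1)}+j^{-(1-\eta)(t+1)}y^{-t}\Big)+C\nu^{-2t-1}.$$
Choose $j=\lceil y^{-(t+1)/(t+2)}\rceil$. For small $\eta$, this yields
$$\nu\|v_\nu\|_\infty\le C\varepsilon^t(\nu\varepsilon)^{1/(2t+4)}+C\nu^{-2t-1},\qquad\nu\le1/\varepsilon.\tag{A.17}$$

*Step 5: summation.* Bernstein's inequality for trigonometric polynomials gives $\|v'\|_\infty\le C\sum_\nu\nu\|v_\nu\|_\infty$. Put $\nu_0=\varepsilon^{-t/(2t+1)}$, and split the sum into three ranges.

- For $\nu\le\nu_0$, (A.15) bounds the sum by $C\nu_0^{2+\eta}\varepsilon^{t+1}$. This is at most $C\varepsilon^t$ when $\eta\le1/t$.
- For $\nu_0<\nu\le1/\varepsilon$, (A.17) bounds the sum by $C\varepsilon^t$.
- For $\nu>1/\varepsilon$, the bound $\|v_\nu\|_\infty\le C\nu^{-t-1}$ gives $C\varepsilon^t$.

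Since $v'=((f_1h)\circ z)z'$, we obtain $\sup_I|h|\le C\varepsilon_n^t$. Lemma A.1 and Proposition 3.1 complete the proof. ∎

*Proof of Theorem 4.1(ii).* Replacing $f$ by $f^\zeta$ multiplies $b$, $\beta_\tau$, and $\beta_\sigma$ by $\zeta$. Let $\mathcal Z$ be the set of real $\zeta$ for which nonresonance holds and no $\mu_k(\zeta)$ vanishes. By Lemma A.5(ii), $\mathcal Z$ has full measure and contains $0$.

Let $\zeta$ range over a complex disc centered at zero, and choose one $J_0$ for the whole disc. Then (A.13) holds with $E(\zeta)$ holomorphic and $E(0)=0$. Each $\mu_k(\zeta)$ is affine in $\zeta$ with real coefficients. For $\zeta_0\in\mathcal Z$ and $|\zeta-\zeta_0|\le C_1\operatorname{Im}\zeta$, it follows that
$$|\mu_k(\zeta_0)|\le|\mu_k(\zeta)|+C_1|\operatorname{Im}\mu_k(\zeta)|\le(1+C_1)|\mu_k(\zeta)|.$$
So $D(\zeta)^{-1}$ is uniformly bounded from $L^2$ to $H^{-1-\eta/2}$ in each such cone. As a map into $H^{-1-\eta}$, it is therefore holomorphic on the upper half-disc. It also converges in norm to $D(\zeta_0)^{-1}$ as $\zeta\to\zeta_0\in\mathcal Z$ nontangentially.

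For $\eta<1/2$, the embedding $H^{1-\eta}\subset L^2$ is Hilbert–Schmidt. The regularized determinant $\det_2(\mathrm{Id}+\cdot)$ is holomorphic on Hilbert–Schmidt operators and vanishes exactly when the operator $\mathrm{Id}+\cdot$ is not invertible (Simon, 2005, Chapter 9). Hence
$$\Psi(\zeta)={\det}_2\big(\mathrm{Id}+E(\zeta)D(\zeta)^{-1}\big)$$
is holomorphic on the upper half-disc. It has nontangential limit $\Psi(\zeta_0)$ at each $\zeta_0\in\mathcal Z$ in the disc. Since $\Psi(0)=1$, it is not identically zero.

By the Luzin–Privalov theorem (Koosis, 1998, Chapter III), a nonzero holomorphic function cannot have nontangential limit zero on a boundary set of positive measure. Thus $\Psi(\zeta_0)\ne0$ for almost every real $\zeta_0$ in the disc. Step 1 of the preceding proof gives injectivity at these points. The radius of the disc was arbitrary. ∎

*Proof of Corollary 4.1.* For (i), take $h(z)=\chi(z)\cos kz$, where $\chi$ is smooth, nonzero, and supported in $I$. Repeated integration by parts gives $\mathbb E[h(Z)\mid W]=O(k^{-s})$ uniformly, for every $s$. Also $\|h\|_t\le Ck^t$. Apply Lemma A.2 with $k$ equal to an arbitrarily small power of $n$.

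For (ii), divide both coordinates by $r$. The support no longer depends on $r$, and the density is proportional to $f^{r^2}$ for a fixed smooth positive $f$. The boundary is $(\cos(\theta-a),-\cos\theta)$ with $\cos a=-\varrho$. Hence $B$ is the rotation by $2a$. An affine rescaling to the unit square preserves these facts. For almost every $\varrho$, the number $a/\pi$ is of Roth type. Apply Theorem 4.1 with $\zeta=r^2$. ∎
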